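# Empirical best prediction under a nested error model with log transformation: a mean squared error expansion that is uniform over designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Small area means of a positive variable are often predicted from a nested error model for its logarithm. The available approximation to the mean squared error (MSE) of the empirical best predictor has a remainder $o(D^{-1})$, where $D$ is the number of areas. It requires a fixed number of bounded covariates and bounded area sample sizes. We obtain an explicit approximation with remainder $O(D^{-2})$. For restricted maximum likelihood fitting, it holds uniformly over designs with arbitrary area sample sizes and with a number of covariates that may be proportional to $D$. Besides enough degrees of freedom and bounded leverage, it requires either a cap on the estimated variance ratio or a bound of order $D\log D$ on a measure of within-area extrapolation. This order is sharp, and without some such condition the earlier approximation is false. Finally, a leverage-adjusted predictor of individual values is shown to be locally minimax among all predictors, up to $O(D^{-2})$.

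## 1 Introduction

Income and expenditure are usually modelled on the log scale, although the figures to be published refer to the original scale. When figures are needed for many areas with small samples, the standard model for the logarithms is the nested error model of Battese, Harter and Fuller (1988). The best predictor of an unobserved value is then the exponential of a linear predictor plus a variance correction. Estimating the model parameters gives the empirical best (EB) predictor, studied by Berg and Chandra (2014) and Martín and Molina (2014). Rao and Rao (2026) give a recent account of small area estimation.

For linear predictors, approximations to the mean squared error (MSE) go back to Kackar and Harville (1984) and Prasad and Rao (1990). Das, Jiang and Rao (2004) treated general linear mixed models. Slud and Maiti (2006) considered a log-transformed area-level model, and Molina (2009) considered exponentials of mixed effects. The closest result to ours is Theorem 6 of Martín and Molina (2014), a paper later published as Molina and Martín (2018). We call it MM, and all our comments refer to the arXiv version. That theorem approximates the mean crossed product error (MCPE) of two EB predictors up to $o(D^{-1})$, where $D$ is the number of areas. The number $p$ of covariates is fixed, and the covariates and the area sample sizes $n_d$ are bounded.

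These restrictions have been relaxed for other purposes. Jiang (1996) allowed $p$ to grow in the limit theory of restricted maximum likelihood (REML), and Dicker and Erdogdu (2017) gave concentration bounds for variance component estimators. Chatterjee, Lahiri and Li (2008) obtained prediction intervals with a slowly growing number of parameters. Lyu and Welsh (2022) developed first-order theory for linear predictors with growing $n_d$. Later work on nonlinear parameters, such as Cho and Berg (2022), concentrates on estimating the MSE. We know of no MSE expansion for the log model that covers large $p$ or unbounded $n_d$.

We give such an expansion, with remainder $O(D^{-2})$. It also corrects MM in two respects. First, the crossed-product terms that MM find non-negligible are $O(D^{-2})$ under their assumptions and the additional condition introduced below. Second, some additional condition is indispensable, because their assumptions allow the MSE to tend to infinity. We determine the order of magnitude at which this breakdown begins. We then show that an adjusted predictor has the smallest attainable MSE up to $O(D^{-2})$, in a local minimax sense. Like MM, we keep the variance components away from zero. Estimation of the MSE is not considered.

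Section 2 introduces the model and the predictors, and Section 3 the fitting methods. Section 4 treats known variance components. The main result is Theorem 3 in Section 5. Section 6 shows that the extrapolation condition is sharp, and Section 7 gives the lower bound. All proofs are in the Appendix.

## 2 Model, target quantities and predictors

Area $d$ contains $N_d$ units, for $d=1,\dots,D$. Of these, $n_d\ge0$ are sampled and the rest form the set $\bar s_d$. Let $n=\sum_d n_d$. The logarithms $y_{di}=\log w_{di}$ follow
$$
y_{di}=\mathbf x_{di}'\beta+u_d+e_{di},\qquad u_d\sim N(0,\sigma_u^2),\quad e_{di}\sim N(0,\sigma_e^2), \tag{1}
$$
with all $u_d$ and $e_{di}$ independent. Put $\theta=(\sigma_u^2,\sigma_e^2)'$ and $\psi=\sigma_u^2/\sigma_e^2$. Generic values of $\theta$ and $\psi$ are written $\vartheta$ and $\varphi$.

The sample satisfies $\mathbf y=X\beta+Z\mathbf u+\mathbf e$, where $X$ has full column rank $p$ and $Z$ is the matrix of area indicators. Define
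$$
\Delta_1=ZZ',\quad \Delta_2=I_n,\quad V=\sigma_u^2\Delta_1+\sigma_e^2\Delta_2,\quad Q=(X'V^{-1}X)^{-1},\quad P=V^{-1}-V^{-1}XQX'V^{-1}.
$$

We fix an area $d$ and write $w_i,y_i,\mathbf x_i$ for the values of its units. The targets are $w_i$, for $i\in\bar s_d$, and the mean $\tau_d=N_d^{-1}\sum_{i=1}^{N_d}w_i$. Let $\mathbf z$ be column $d$ of $Z$, and let $\bar{\mathbf x}$ be the sample mean of the covariates in the area (zero if $n_d=0$). Set
$$
\gamma=\frac{n_d\psi}{1+n_d\psi},\qquad \mathbf r_i=\mathbf x_i-\gamma\bar{\mathbf x},\qquad \eta=\sigma_u^2P\mathbf z,\qquad \mathbf b_i=V^{-1}XQ\mathbf x_i+\eta .
$$
The best linear unbiased predictor (BLUP) of $\mathbf x_i'\beta+u_d$ is $\hat y_i(\psi)=\mathbf b_i'\mathbf y$. Its error variance is $v_i=\sigma_u^2(1-\gamma)+\mathbf r_i'Q\mathbf r_i$.

We study first-stage predictors $\hat w_i=\hat w_i(\theta)=\exp\{\hat y_i(\psi)+a_i(\theta)\}$ with two choices of offset:
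$$
a_i=\alpha:=\{\sigma_e^2+\sigma_u^2(1-\gamma)\}/2, \tag{2}
$$
$$
a_i=\alpha+\tfrac12\mathbf r_i'Q\mathbf r_i-2\mathbf x_i'Q\mathbf r_i. \tag{3}
$$
Choice (2) gives the EB predictor of MM. Choice (3), which we call *adjusted*, is the constant that minimizes the MSE. For known variances, corrections of this type are due to Zellner (1971) in lognormal regression and De Oliveira (2006) for log-Gaussian random fields.

Given an estimator $\hat\theta$, the second-stage predictor is $\hat w_i^E=\hat w_i(\hat\theta)$. The predictor $\hat\tau_d^E$ is obtained by replacing each unobserved $w_i$ in $\tau_d$ by $\hat w_i^E$.

## 3 Fitting methods

Let $M=I_n-X(X'X)^{-1}X'$ and $m=n-p$. Let $\mathbf o_1,\dots,\mathbf o_D$ be orthonormal eigenvectors of $Z'MZ$, of which the first $D_1$ have positive eigenvalues $\lambda_1,\dots,\lambda_{D_1}$. Set $\lambda_k=0$ for all $k>D_1$.

Complete the vectors $MZ\mathbf o_k/\sqrt{\lambda_k}$, $k\le D_1$, to an orthonormal basis of the range of $M$. The coordinates $\zeta_1,\dots,\zeta_m$ of $M\mathbf y$ in this basis are independent, with
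$$
\zeta_k\sim N(0,\omega_k),\qquad \omega_k=\sigma_e^2+\lambda_k\sigma_u^2.
$$
Define
$$
R(\varphi)=\sum_{k=1}^m\frac{\zeta_k^2}{1+\lambda_k\varphi},\qquad A(\varphi)=\sum_{k=1}^m\log(1+\lambda_k\varphi),\qquad A_M(\varphi)=\sum_{l=1}^D\log(1+n_l\varphi).
$$
The REML estimator $\hat\psi$ minimizes $A+m\log R$, and then $\hat\sigma_e^2=R(\hat\psi)/m$. The maximum likelihood (ML) estimator minimizes $A_M+n\log R$, and then $\hat\sigma_e^2=R(\hat\psi)/n$. In both cases $\hat\sigma_u^2=\hat\psi\hat\sigma_e^2$.

We take the smallest global minimizer, either over $[0,\infty)$ or over $[0,\sqrt D]$, and call the estimator *unrestricted* or *capped* accordingly. MM use the unrestricted estimator.

The REML information matrix $\mathcal F$ and the score $\mathbf s$ have entries
$$
\mathcal F_{hl}=\tfrac12\operatorname{tr}(P\Delta_hP\Delta_l),\qquad s_h=\tfrac12\mathbf y'P\Delta_hP\mathbf y-\tfrac12\operatorname{tr}(P\Delta_h)+\nu_h,\qquad h,l=1,2.
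$$
Here $\nu_h=0$ for REML and $\nu_h=\frac12\operatorname{tr}\{(P-V^{-1})\Delta_h\}$ for ML.

## 4 Uncertainty of first-stage predictors

For $i,j\in\bar s_d$, let $\mathrm{MCPE}(\hat w_i,\hat w_j)=E\{(\hat w_i-w_i)(\hat w_j-w_j)\}$. Taking $i=j$ gives the MSE. We need the notation $\mathbf x_{ij}=\mathbf x_i+\mathbf x_j$ and
$$
E_{ij}=\exp\{\mathbf x_{ij}'\beta+a_i+a_j+\tfrac12\mathbf x_{ij}'Q\mathbf x_{ij}+2\eta'V\eta\},\qquad
\kappa_{ij}=a_j-\alpha+\mathbf x_{ij}'Q\mathbf r_j-\tfrac12\mathbf r_j'Q\mathbf r_j.
$$
For the offset (2), the next result is Theorem 3 of MM in a different form.

**Theorem 1.** *Under model (1), $E(\hat w_i\hat w_j)=E_{ij}$ and $E(\hat w_iw_j)=E_{ij}e^{-\kappa_{ij}}$. Hence $\mathrm{MCPE}(\hat w_i,\hat w_j)$ equals*
$$
M_{1,ij}=\exp\{\mathbf x_{ij}'\beta+2\sigma_u^2+\sigma_e^2(1+1_{\{i=j\}})\}+E_{ij}(1-e^{-\kappa_{ij}}-e^{-\kappa_{ji}}).
$$

For the adjusted predictor, $\kappa_{ij}=(\mathbf x_i-\mathbf x_j)'Q\mathbf r_j$. In particular, $\kappa_{ii}=0$.

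## 5 Uncertainty of second-stage predictors

The effect of estimating $\beta$ can be separated exactly from that of estimating $\theta$, which is why $p$ may be large. Let $P_*$ and $E_*$ refer to the shifted law $\mathbf y\sim N(X\beta+2\sigma_u^2\mathbf z,V)$. Put
$$
\delta_i(\vartheta)=\log\hat w_i(\vartheta)-\log\hat w_i(\theta),\qquad f_i=\exp\{\delta_i(\hat\theta)\}-1.
$$

**Theorem 2.** *Under model (1), if $E_*f_i^2$ and $E_*f_j^2$ are finite, then*
$$
\mathrm{MCPE}(\hat w_i^E,\hat w_j^E)=M_{1,ij}+E_{ij}\left\{E_*(f_if_j)+(1-e^{-\kappa_{ij}})E_*f_i+(1-e^{-\kappa_{ji}})E_*f_j\right\}. \tag{4}
$$
*The term containing $E_*f_i$ equals the crossed product $E\{(\hat w_i^E-\hat w_i)(\hat w_j-w_j)\}$.*

The crossed products vanish in the MSE of the adjusted predictor. This is an analogue, on the original scale, of the identity of Kackar and Harville (1984).

To approximate (4), fix $K>1$ and let $\Theta_K=[1/K,K]^2$. Two design quantities are evaluated at the reference point $\theta^\circ=(1,1)'$:
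$$
\rho_i^2=v_i(\theta^\circ)+D/n,\qquad L_i=\operatorname{var}_{\theta^\circ}\{\hat y_i(\infty)-\hat y_i(1)\}.
$$
Here $\hat y_i(\infty)$ is the limit of $\hat y_i(\varphi)$ as $\varphi\to\infty$. We use the following assumptions, with (A3) and (A4) imposed on the units being predicted.

- **(A1)** $n-\operatorname{rank}(X,Z)\ge n/K$.
- **(A2)** At least $D/K$ of the $\lambda_k$ are at least $1/K$.
- **(A3)** $\mathbf x_i'Q(\theta^\circ)\mathbf x_i\le K$.
- **(A4)** Either the estimator is capped, or it is unrestricted, the offset is (2), $n_d\ge1$ and $L_i\le c_0D\log D$.
- **(A5)** If ML is used, then $p\le K$ and $n\le D^K$. Nothing is required for REML.

**Remark 1.** Suppose that all areas are sampled, $n\ge2D$ and $p\le(1-2/K)D$. Then (A1) and (A2) hold for every $X$, the latter by eigenvalue interlacing. Assumption (A3) only asks that $\mathbf x_i'\beta$ be estimable with bounded variance. By the Gauss–Markov theorem, it holds with $K=2$ throughout the convex hull of the sampled covariate vectors.

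**Remark 2.** The quantity $L_i$ measures within-area extrapolation. Let $S_w$ be the pooled within-area matrix of sums of squares and products of the covariates. Suppose that $n_d\ge1$ and that $\mathbf x_i-\bar{\mathbf x}$ lies in the range of $S_w$. By (6) in the Appendix, $\hat y_i(\infty)$ is the least squares predictor with $\mathbf u$ treated as fixed. Its error variance at $\theta^\circ$ is $v_i+L_i$, so
$$
L_i\le n_d^{-1}+(\mathbf x_i-\bar{\mathbf x})'S_w^{+}(\mathbf x_i-\bar{\mathbf x}).
$$

Let $B_i$ be the $n\times2$ matrix with columns $\partial_h\mathbf b_i=P(1_{\{h=1\}}\mathbf z-\Delta_h\mathbf b_i)$, where $\partial_h=\partial/\partial\theta_h$. Define $\mathbf g_i=\nabla a_i+2\sigma_u^2B_i'\mathbf z$, and let $\bar{\mathbf s}$ have entries $\bar s_h=2\eta'\Delta_h\eta+\nu_h$. Finally, set
$$
G_{ij}=\operatorname{tr}(\mathcal F^{-1}B_i'VB_j)+\mathbf g_i'\mathcal F^{-1}\mathbf g_j,\qquad
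H_i=\tfrac12G_{ii}+\tfrac12\operatorname{tr}(\mathcal F^{-1}\nabla^2a_i)+\mathbf g_i'\mathcal F^{-1}\bar{\mathbf s},
$$
$$
M_{2,ij}=E_{ij}G_{ij},\qquad M_{3,ij}=E_{ij}(1-e^{-\kappa_{ij}})H_i,\qquad M_{ij}=M_{1,ij}+M_{2,ij}+M_{3,ij}+M_{3,ji}.
$$

**Theorem 3.** *There are positive constants $c_0$, $C$ and $D_0$, depending only on $K$, with the following property. Under model (1) and (A1)–(A5), for all $D\ge D_0$, $\beta\in\mathbb R^p$ and $\theta\in\Theta_K$,*
$$
\left|\mathrm{MCPE}(\hat w_i^E,\hat w_j^E)-M_{ij}\right|\le C\,e^{\mathbf x_{ij}'\beta}\,\rho_i\rho_j\,D^{-2}.
$$
*Moreover, $\rho_i\le C$, $|G_{ij}|\le C\rho_i\rho_j/D$, $|H_i|\le C\rho_i/D$ and*
$$
|E_*(f_if_j)-G_{ij}|\le C\rho_i\rho_jD^{-2},\qquad |E_*f_i-H_i|\le C\rho_iD^{-2}. \tag{5}
$$

Summing over pairs of units gives the result for the area mean.

**Corollary 1.** *If the assumptions of Theorem 3 hold for all $i\in\bar s_d$, then*
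$$
\Big|\mathrm{MSE}(\hat\tau_d^E)-N_d^{-2}\sum_{i,j\in\bar s_d}M_{ij}\Big|\le \frac{C}{D^2}\Big(N_d^{-1}\sum_{i\in\bar s_d}\rho_ie^{\mathbf x_i'\beta}\Big)^2 .
$$

The factors $\rho_i$ matter in heavily sampled areas, where the MSE is itself small. By Corollary 1 of MM, even the best predictor has MSE at least a constant times $(1+n_d)^{-1}(N_d^{-1}\sum_{i\in\bar s_d}e^{\mathbf x_i'\beta})^2$. The *relative* error is therefore $O(D^{-2})$ whenever $\max_i\rho_i^2=O\{(1+n_d)^{-1}\}$, however large $n_d$ is.

MM fix an interior $\theta$ and make the following assumptions, for some $c>0$ and large $D$.

- **(H1)** $p$ is fixed, and all $n_d$ lie between 1 and a constant.
- **(H2)** The covariates are bounded.
- **(H3)** $\lambda_{\min}(X'X)\ge cD$.
- **(H4)** $\lambda_{\min}(\mathcal F_M)\ge cD$, where $\mathcal F_M$ has entries $\operatorname{tr}(P\Delta_hP\Delta_l)-\frac12\operatorname{tr}(V^{-1}\Delta_hV^{-1}\Delta_l)$.

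**Corollary 2.** *Assumptions (H1)–(H4) imply (A1)–(A3) and (A5), for some $K$ and large $D$. If (A4) also holds, then for ML and REML the crossed products are $O(D^{-2})$, and*
$$
\mathrm{MCPE}(\hat w_i^E,\hat w_j^E)=M_{1,ij}+M_{2,ij}+O(D^{-2}).
$$

**Remark 3.** Theorem 5 of MM gives crossed products of order $D^{-1}$. The discrepancy can be traced to the constant $E^*_{dij}$ in their equation (17), which plays the role of $E(\hat w_iw_j)$. Its exponent contains $\sigma_e^2+\sigma_u^2(3+\gamma)$ where Theorem 1 gives $\{\sigma_e^2+\sigma_u^2(1+3\gamma)\}/2$.

## 6 Sharpness of the extrapolation condition

A covariate that is almost constant within areas produces a very small positive $\lambda_k$. An unusually large $\zeta_k$ is then explained by a huge $\hat\psi$, and the predictor relies on a badly determined within-area slope. Such samples are rare, but after exponentiation they can dominate the MSE.

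**Theorem 4.** *Let $\hat w_i^E$ be the EB predictor with the unrestricted ML or REML estimator, and let $\theta=(1,1)'$ and $\beta=0$.*

*(i) There are designs satisfying (H1)–(H4) for which $\mathrm{MSE}(\hat w_i^E)\ge\exp(D^5/3)$ for large $D$.*

*(ii) There are designs satisfying (A1)–(A3) and (A5) with $K=2$, with $n_d\ge1$ and $L_i\le21D\log D$, for which $\mathrm{MSE}(\hat w_i^E)\ge D^{6D}$ for large $D$.*

The approximation in Theorem 6 of MM is bounded under (H1)–(H4), so part (i) contradicts that theorem as stated. Part (ii) shows that the order $D\log D$ in (A4) cannot be increased.

## 7 Optimality of the adjusted predictor

Let $\kappa=2\mathbf x_i'Q\mathbf r_i-\frac12\mathbf r_i'Q\mathbf r_i$ be the difference between the offsets (2) and (3). By (8) in the Appendix, the first-stage MSE of the EB predictor exceeds that of the adjusted predictor by $E_{ii}(e^\kappa-1)^2$, with $E_{ii}$ computed from (3). Under (H1)–(H3) this gap is $O(D^{-2})$. With many covariates it need not vanish: in an unsampled area, for instance, $\kappa=\frac32\mathbf x_i'Q\mathbf x_i$. By Theorem 3, the gap persists at the second stage up to $O(D^{-1})$.

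The next result shows that, once the adjustment is made, neither $M_{1,ii}$ nor $M_{2,ii}$ can be reduced uniformly.

**Theorem 5.** *Assume (A1)–(A3). Let $\hat w_i^E$ be the adjusted predictor with capped REML, and let $\mathcal B\subset\Theta_K$ be a disc. For $D\ge D_0$, every measurable predictor $\tilde w=\tilde w(\mathbf y)$ satisfies*
$$
\sup_{\beta\in\mathbb R^p,\ \theta\in\mathcal B}e^{-2\mathbf x_i'\beta}\left\{E(\tilde w-w_i)^2-\mathrm{MSE}(\hat w_i^E)\right\}\ge-C\rho_i^2D^{-2},
$$
*where $C$ depends only on $K$ and the radius of $\mathcal B$.*

## APPENDIX: PROOFS

Positive constants $c$ and $C$ may change from line to line. They depend on $K$ and on the orders of the finitely many derivatives and moments that are used. The number $D$ is taken large, depending on the same quantities. Lemmas 1–5 assume (A1)–(A3), (A5) and $\theta\in\Theta_K$.

We first record a spectral form of the BLUP. Let $\hat\beta_0$ be the ordinary least squares estimator and $\mathbf m_d$ the $d$-th unit vector. For a target $\mathbf x'\beta+\iota u_d$ with $\iota\in\{0,1\}$, put $\mathbf c=\iota\mathbf m_d-Z'X(X'X)^{-1}\mathbf x$ and $c_k=\mathbf o_k'\mathbf c$. Then
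$$
\mathbf x'\beta+\iota u_d-\mathbf x'\hat\beta_0=\mathbf c'\mathbf u-\mathbf x'(X'X)^{-1}X'\mathbf e,
$$
and the last term is independent of $(\mathbf u,\zeta)$. The BLUP is the linear unbiased predictor whose error is uncorrelated with $\zeta$. It therefore equals
$$
\mathbf x'\hat\beta_0+E(\mathbf c'\mathbf u\mid\zeta)=\mathbf x'\hat\beta_0+\sum_{k\le D_1}c_k\frac{\psi\sqrt{\lambda_k}}{1+\lambda_k\psi}\zeta_k. \tag{6}
$$
The BLUP errors for two targets have covariance
$$
\sigma_e^2\mathbf x'(X'X)^{-1}\tilde{\mathbf x}+\sum_{k\le D}c_k\tilde c_k\frac{\sigma_u^2}{1+\lambda_k\psi}. \tag{7}
$$
From now on, $c_k$ for $k\ge1$ refers to the target $\mathbf x_i'\beta+u_d$. By (6), $L_i=\sum_{k\le D_1}c_k^2/\{\lambda_k(1+\lambda_k)\}$.

### PROOF OF THEOREM 1

We have $PX=0$, $PVP=P$, $\sigma_u^2X'V^{-1}\mathbf z=\gamma\bar{\mathbf x}$ and $\sigma_u^2\mathbf z'V^{-1}\mathbf z=\gamma$. Hence $\eta'V\eta=\gamma\sigma_u^2-\gamma^2\bar{\mathbf x}'Q\bar{\mathbf x}$ and
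$$
\operatorname{cov}(\hat y_i,\hat y_j)=\mathbf x_i'Q\mathbf x_j+\eta'V\eta,\qquad \operatorname{cov}(\hat y_i,y_j)=\gamma\mathbf x_i'Q\bar{\mathbf x}+\eta'V\eta.
$$
The normal moment generating function gives $E(w_iw_j)$ and $E(\hat w_i\hat w_j)=E_{ij}$. It also gives
$$
\log\frac{E_{ij}}{E(\hat w_iw_j)}=a_j-\alpha+\mathbf x_i'Q\mathbf r_j+\tfrac12(\mathbf x_j'Q\mathbf x_j-\gamma^2\bar{\mathbf x}'Q\bar{\mathbf x})=\kappa_{ij}. \qquad\Box
$$

### PROOF OF THEOREM 2

If $(U,\zeta)$ is jointly normal, then $E\{e^Uf(\zeta)\}=E(e^U)\,Ef\{\zeta+\operatorname{cov}(\zeta,U)\}$. Moreover,
$$
\operatorname{cov}(M\mathbf y,\hat y_i)=MV\mathbf b_i=\sigma_u^2M\mathbf z=\operatorname{cov}(M\mathbf y,y_j).
$$
Thus $U=\hat y_i+\hat y_j$ and $U=\hat y_i+y_j$ produce the same shift, namely the one defining $P_*$. For nonnegative or $P_*$-integrable $f$, we obtain
$$
E\{\hat w_i\hat w_jf(\zeta)\}=E_{ij}E_*f,\qquad E\{\hat w_iw_jf(\zeta)\}=E_{ij}e^{-\kappa_{ij}}E_*f. \tag{8}
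$$
The estimator $\hat\theta$ is a function of $\zeta$, and by (6) so is $f_i$. Write $\hat w_i^E-w_i=(\hat w_i-w_i)+\hat w_if_i$, multiply by the same expression for $j$, and apply (8). $\Box$

### AUXILIARY LEMMAS

Since $n\ge\sum_k\lambda_k\ge D/K^2$, assumption (A1) gives
$$
n\ge m\ge m-D_1\ge n/K\ge D/K^3. \tag{9}
$$
Let $\varepsilon=D^{-1/2}$ and $\xi_k=\zeta_k/\sqrt{\omega_k}$. Under the model, $\xi\sim N(0,I_m)$. Under $P_*$, $\xi\sim N(\mu,I_m)$, where $\mu_k=2\sigma_u^2(\lambda_k/\omega_k)^{1/2}\mathbf o_k'\mathbf m_d$ for $k\le D_1$ and $\mu_k=0$ otherwise. Hence $|\mu|^2\le4\sigma_u^2$, and the Cauchy–Schwarz inequality gives
$$
E_*|f(\zeta)|\le C\{Ef(\zeta)^2\}^{1/2}. \tag{10}
$$

We use local coordinates $\vartheta=\theta+\Gamma t$, where $\Gamma=\operatorname{diag}(1,\sqrt{D/n})$. Put
$$
\hat t=\Gamma^{-1}(\hat\theta-\theta),\qquad \mathbf q_k=\Gamma(\lambda_k,1)'/\omega_k,\qquad J=\varepsilon^2\Gamma\mathcal F\Gamma=\frac{\varepsilon^2}2\sum_{k\le m}\mathbf q_k\mathbf q_k'.
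$$
Then $|\mathbf q_k|\le C$, and the variance of $\zeta_k$ at $\vartheta$ is $\omega_k(1+\mathbf q_k't)$. Choose $t_0=t_0(K)>0$ so small that, for $|t|\le t_0$, we have $|\mathbf q_k't|\le1/2$, and both components of $\vartheta$ and their ratio are within a factor 2 of the true values. Let $\mathcal G=\{|\hat t|\le t_0\}$.

Two classes of random variables, with nonrandom coefficients, will be used.

- A *linear variable* is $l_0+\sum_kl_k\xi_k$ with $\sum_{k\ge0}l_k^2\le C$.
- A *quadratic variable* is $\phi_0+\sum_k\phi_k(\xi_k^2-1)$ with $\sum_k\phi_k^2\le C$ and $\max_{k\ge0}|\phi_k|\le C\varepsilon$.

**Lemma 1.**

*(i) $\rho_i\le C$, $|\kappa_{ij}|\le C\rho_j$ and $E_{ij}\le Ce^{\mathbf x_{ij}'\beta}$. The gradient of $\log E_{ii}$ in $\theta$ is bounded.*

*(ii) The function $\tilde a_i=a_i-\sigma_e^2/2$ satisfies $|\tilde a_i(\theta)|\le C\rho_i$ and $|\tilde a_i(\hat\theta)|\le C\rho_i\hat\sigma_e^2(1+\hat\psi)$.*

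*(iii) For each $|t|\le t_0$, the variable $\delta_i(\theta+\Gamma t)$ and each of its $t$-derivatives is $\rho_i$ times a linear variable.*

*(iv) $cI\le J\le CI$.*

*Proof.* The quantities $v_i$, $\mathbf x_i'Q\mathbf x_i$ and $\mathbf x_i'Q\mathbf r_i$ are the variances and the covariance of the BLUP errors for $\mathbf x_i'\beta+u_d$ and $\mathbf x_i'\beta$. They therefore have the form (7). So does $\sigma_u^2-\eta'V\eta$, the error variance for the target $u_d$.

Predicting $\mathbf x_i'\beta+u_d$ by the BLUP of $\mathbf x_i'\beta$ shows that $v_i(\theta^\circ)\le2K+2$. With (9), this gives $\rho_i\le C$.

Since $\varphi/(1+\lambda\varphi)\le(1+\varphi)/(1+\lambda)$, a variance of the form (7) at $\vartheta=(\varphi\vartheta_2,\vartheta_2)'$ is at most $\vartheta_2(1+\varphi)$ times its value at $\theta^\circ$. Now $\tilde a_i$ equals either $\sigma_u^2(1-\gamma)/2\le v_i/2$ or $v_i/2-2\mathbf x_i'Q\mathbf r_i$. Together with $\mathbf r_i'Q\mathbf r_i\le v_i$, (A3) and Cauchy–Schwarz, this proves (ii) and the bounds on $\kappa_{ij}$ and $E_{ij}$.

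On compact subsets of $(0,\infty)^2$, each derivative of $\sigma_u^2\sigma_e^2/(\sigma_e^2+\lambda\sigma_u^2)$ is bounded by a constant times the function itself, uniformly in $\lambda\ge0$. Each derivative of (7) is thus at most a constant times the product of the two error standard deviations. Taking $\lambda=n_d$ covers $\sigma_u^2(1-\gamma)$. This shows that the derivatives of $\tilde a_i$ are $O(\rho_i)$, and it completes (i).

The remaining part $\sigma_e^2/2$ of the offset is linear in $t$, with slope $\sqrt{D/n}/2\le\rho_i$. By (6),
$$
\hat y_i(\varphi)-\hat y_i(\psi)=(\varphi-\psi)\sum_{k\le D_1}\frac{c_k\sqrt{\lambda_k}\,\zeta_k}{(1+\lambda_k\varphi)(1+\lambda_k\psi)}. \tag{11}
$$
Here $\zeta_k=\sigma_e(1+\lambda_k\psi)^{1/2}\xi_k$, and $\sum_kc_k^2/(1+\lambda_k\psi)\le C\rho_i^2$ by (7). The function $\sqrt\lambda/(1+\lambda\varphi)$ and its $\varphi$-derivatives are bounded uniformly in $\lambda$ for $\varphi\ge\psi/2$. This proves (iii).

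For (iv), the first coordinate of $\mathbf q_k$ vanishes when $k>D_1$, and the second is $O(\sqrt{D/n})$. Hence $J\le CI$. The indices $k>D_1$ give $t'Jt\ge ct_2^2$, by (9). The indices in (A2) give $t'Jt\ge ct_1^2-Ct_2^2$. A suitable convex combination of these two inequalities gives the lower bound. $\Box$

The next lemma controls the global minimizer, however large or small the positive $\lambda_k$ are. Put
$$
\Omega=|A(\hat\psi)-A(\psi)|,\qquad \Xi=|\xi|^2/m,\qquad \chi=\Big(\sum_{k\le D_1}\xi_k^2\Big)^{1/2}.
$$
The terms of $A(\hat\psi)-A(\psi)$ have a common sign, and their absolute values increase with $\lambda_k$. By (A2),
$$
\Omega\ge\frac DK\left|\log\frac{K+\hat\psi}{K+\psi}\right|. \tag{12}
$$

**Lemma 2.** *For the capped and the unrestricted estimator, the following hold.*

*(i) Given $x_0>0$, we have $\Pr(\Omega\ge x)\le Ce^{-cx}$ for all $x\ge x_0D$. Here the constants and the threshold for $D$ also depend on $x_0$.*

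*(ii) $\Pr(\mathcal G^c)+P_*(\mathcal G^c)\le Ce^{-cD}$.*

*Proof.* We first show that
$$
A(\hat\psi)-A(\psi)+m\log\{R(\hat\psi)/R(\psi)\}\le C(\log D+\Omega/D). \tag{13}
$$
For REML the left side is nonpositive, because $\psi\le K^2\le\sqrt D$ is feasible.

For ML, note that $Z'Z-Z'MZ$ is positive semidefinite of rank at most $p$. By interlacing, $\mathcal N(\lambda)=\#\{l:n_l>\lambda\}-\#\{k:\lambda_k>\lambda\}$ lies in $[0,p]$ for $\lambda\ge0$. Therefore
$$
A_M(\varphi)-A(\varphi)=\int_0^n\frac{\varphi\,\mathcal N(\lambda)}{1+\lambda\varphi}\,d\lambda\in[0,\ p\log(1+n\varphi)]. \tag{14}
$$
Compare the ML criterion at $\hat\psi$ and $\psi$, and multiply by $m/n$. This bounds the left side of (13) by $p\Omega/n+p\log(1+n\psi)$, and (A5) gives (13).

(i) Suppose that $\lceil A(\hat\psi)-A(\psi)\rceil$ equals the integer $j$. Let $\varphi_j$ be the nonrandom solution of $A(\varphi_j)=A(\psi)+j$. Then $\varphi_j\ge\hat\psi$. Since $R$ is decreasing, (13) implies
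$$
j+m\log\{R(\varphi_j)/R(\psi)\}\le b_j:=C(\log D+|j|/D).
$$
Put $\ell_k=\log\{(1+\lambda_k\varphi_j)/(1+\lambda_k\psi)\}$ and $\tilde\ell_k=\ell_k-j/m$. Then $\sum_k\ell_k=j$ and $\sum_{k\le m}\tilde\ell_k=0$. The last inequality reads
$$
\sum_{k\le m}\xi_k^2\,(1-e^{-b_j/m-\tilde\ell_k})\ge0.
$$
Apply Markov's inequality to the exponential of one quarter of this sum. The probability of the event is at most
$$
\prod_{k\le m}\Big(\frac{1+e^{-b_j/m-\tilde\ell_k}}2\Big)^{-1/2}\le e^{b_j/2}\exp\Big\{-\frac12\sum_{k\le m}\log\cosh\frac{\tilde\ell_k}2\Big\}.
$$
By (9), at least $D_1/K^3$ of the $\ell_k$ are zero. The function $\log\cosh$ is even and convex and vanishes at zero, so
$$
\begin{aligned}
\sum_{k\le m}\log\cosh\frac{\tilde\ell_k}2&\ge K^{-3}\sum_{k\le D_1}\Big(\log\cosh\frac{\tilde\ell_k}2+\log\cosh\frac j{2m}\Big)\\
&\ge2K^{-3}\sum_{k\le D_1}\log\cosh\frac{\ell_k}4\ \ge\ 2K^{-3}D\log\cosh\frac j{4D}.
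\end{aligned}
$$
For $|j|\ge x_0D/2$, this is at least $c|j|$, while $b_j=o(|j|)$ uniformly. Summing over $|j|\ge x-1$ proves (i).

(ii) Fix a small $x>0$. By (i) and the Bernstein inequality for chi-squared variables, outside an event of probability at most $Ce^{-cD}$ we have
$$
\Omega\le xD,\qquad \chi^2\le2D,\qquad \big||\xi|^2-m\big|\le x\sqrt{nD}.
$$
Then (12) gives $|\hat\psi-\psi|\le Cx$, and hence $|R(\hat\psi)-R(\psi)|\le Cx\chi^2$. Since $R(\psi)=\sigma_e^2|\xi|^2$, it follows that $|\hat\sigma_e^2-\sigma_e^2|\le Cx\sqrt{D/n}+C/n$. Thus $|\hat t|\le C(x+1/D)$, with $C$ independent of $x$. Take $x$ small, and use (10) for $P_*$. $\Box$

**Lemma 3.** *If $c_0$ is small enough and (A4) holds, then $E_*(f_i^2\,1_{\mathcal G^c})\le C\rho_i^2e^{-cD}$.*

*Proof.* Write $\delta=\delta_i(\hat\theta)$ and $Y=\hat y_i(\hat\psi)-\hat y_i(\psi)$. We have $|f_i|\le|\delta|e^{|\delta|}$. By (10) and Cauchy–Schwarz, it is enough to prove
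$$
(E\delta^8)^{1/8}\le C\rho_i\sqrt D,\qquad E(e^{8|\delta|}1_{\mathcal G^c})\le Ce^{-cD}. \tag{15}
$$
Note that
$$
R(\psi)-R(\hat\psi)=(\hat\psi-\psi)\sum_{k\le D_1}\frac{\lambda_k\zeta_k^2}{(1+\lambda_k\hat\psi)(1+\lambda_k\psi)}.
$$
Applying Cauchy–Schwarz in (11), we get
$$
Y^2\le|R(\hat\psi)-R(\psi)|\sum_{k\le D_1}\frac{|\hat\psi-\psi|\,c_k^2}{(1+\lambda_k\hat\psi)(1+\lambda_k\psi)}. \tag{16}
$$

Suppose first that $\hat\psi\le\psi$. Then $\Omega\le A(\psi)\le\psi n\le Cm$. By (13), $R(\hat\psi)\le CR(\psi)$ and $0\le R(\hat\psi)-R(\psi)\le C\Xi(\Omega+\log D)$. The sum in (16) is at most $C\rho_i^2$.

Suppose next that $\hat\psi>\psi$. Then $0\le R(\psi)-R(\hat\psi)\le\sigma_e^2\chi^2$. The sum in (16) is at most $C\min(\rho_i^2\hat\psi,L_i)$.

In both cases, therefore,
$$
\begin{gathered}
Y^2\le C\rho_i^2\,\Xi(\Omega+\log D)+C\min(\rho_i^2\hat\psi,L_i)\chi^2,\qquad \hat\sigma_e^2\le C\Xi,\\
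|\hat\sigma_e^2-\sigma_e^2|\le C|\Xi-1|+C\{\Xi(\Omega+\log D)+\chi^2\}/n.
\end{gathered} \tag{17}
$$
The variables $\sqrt n(\Xi-1)$ and $\chi^2/D$ have bounded moments of any fixed order. So do $\Omega/D$ and $\hat\psi$, by Lemma 2 and (12). Since $n^{-1/2}+D/n\le C\rho_i$, the first bound in (15) follows from (17) and Lemma 1(ii).

For the second bound, we claim that $|a_i(\hat\theta)|\le C\sqrt D\,\Xi$. In the capped case this follows from Lemma 1(ii). In the unrestricted case $n_d\ge1$, so $0\le\alpha(\hat\theta)\le\hat\sigma_e^2$. By (17) and the arithmetic–geometric mean inequality,
$$
|\delta|\le C(1+\sqrt D\,\Xi+\Omega/\sqrt D)+C\min(\hat\psi,L_i)^{1/2}\chi.
$$
For fixed $r$, both $Ee^{r\sqrt D\Xi}$ and $Ee^{r\Omega/\sqrt D}$ are at most $e^{C\sqrt D}$, by (9) and Lemma 2(i). Gaussian concentration gives $Ee^{x\chi}\le e^{x\sqrt D+x^2/2}$ for $x\ge0$. Hence, if $\min(\hat\psi,L_i)\le v$ on an event $\mathcal E$, with $v$ nonrandom, Hölder's inequality yields
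$$
E(e^{8|\delta|}1_{\mathcal E})\le\Pr(\mathcal E)^{1/2}\exp\{C(\sqrt D+\sqrt{vD}+v)\}. \tag{18}
$$
For $\mathcal E=\mathcal G^c\cap\{\hat\psi\le\sqrt D\}$, take $v=\sqrt D$. The right side of (18) is then at most $C\exp(-cD+CD^{3/4})$.

The event $\mathcal E=\{\hat\psi>\sqrt D\}$ is empty in the capped case. Otherwise, it has probability at most $Ce^{-cD\log D}$, by (12) and Lemma 2(i), and we can take $v=c_0D\log D$. None of the constants so far depends on $c_0$. For small $c_0$, the right side of (18) is thus at most $Ce^{-cD}$. $\Box$

For two quadratic variables $S_1,S_2$, write $\langle S_1,S_2\rangle=2\sum_{k\ge1}\phi_{1k}\phi_{2k}$.

**Lemma 4.** *Linear and quadratic variables have bounded moments under $P_*$. If $\Pi$ is a product of a bounded number of linear variables and $S_1,S_2,S_3$ are quadratic variables, then*
$$
E_*(\Pi S_1)=O(\varepsilon),\qquad E_*(\Pi S_1S_2)=\langle S_1,S_2\rangle E_*\Pi+O(\varepsilon^2),\qquad E_*(\Pi S_1S_2S_3)=O(\varepsilon).
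$$

*Proof.* Joint cumulants can be read from
$$
\log E_*e^{\sum_k\{\phi_k(\xi_k^2-1)+l_k\xi_k\}}=\sum_k\{-\tfrac12\log(1-2\phi_k)-\phi_k\}+\sum_k\frac{\phi_k\mu_k^2+l_k\mu_k+l_k^2/2}{1-2\phi_k}.
$$
Consider a cumulant involving $j$ quadratic variables. The second sum contributes $O(\varepsilon^j)$, because $\mu$ and the linear coefficient vectors have bounded norms. The first sum contributes only when $j\ge2$ and no linear variable is involved. Its contribution is $\langle S_1,S_2\rangle$ for $j=2$ and $O(\varepsilon^{j-2})$ in general. The constant $\phi_0$ adds $O(\varepsilon)$ to the mean of a quadratic variable. Expressing moments as sums of products of cumulants over partitions gives all the assertions. $\Box$

We write $O_L(x)$ for a variable $U$ such that $\{E_*(|U|^r1_{\mathcal G})\}^{1/r}\le C_rx$ for each fixed $r$. The following stochastic expansion is of the classical type (Bhattacharya and Ghosh, 1978). What we need is its uniformity over designs.

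**Lemma 5.** *We have $\hat t=\varepsilon T_1+\varepsilon^2T_2+\varepsilon^3T_3+O_L(\varepsilon^4)$. Each entry of $T_j$ is a sum of a bounded number of products of $j$ quadratic variables, and $\varepsilon\Gamma T_1=\mathcal F^{-1}\mathbf s$. For $\Pi$ as in Lemma 4,*
$$
E_*(\Pi T_1T_1')=J^{-1}E_*\Pi+O(\varepsilon^2),\qquad E_*(\Pi T_2)=O(\varepsilon^2). \tag{19}
$$

*Proof.* On $\mathcal G$, the estimator is an interior maximizer of the likelihood. The likelihood equation is $\mathbf h(\hat t)=\varepsilon W(\hat t)$, where
$$
\mathbf h(t)=\frac{\varepsilon^2}2\sum_k\frac{\mathbf q_k\mathbf q_k't}{(1+\mathbf q_k't)^2},\qquad W(t)=\frac\varepsilon2\sum_k\frac{\mathbf q_k(\xi_k^2-1)}{(1+\mathbf q_k't)^2}+\varepsilon\Gamma\nu(\theta+\Gamma t).
$$
For ML, $\nu$ is the gradient of $-\{p\log\sigma_e^2+A_M(\psi)-A(\psi)\}/2$. Differentiating the integral in (14) shows that $\nu$ and its derivatives are $O(p)=O(1)$.

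By Lemma 1(iv), $\varepsilon^2\sum_k|\mathbf q_k|^2\le C$. So, for $|t|\le t_0$, the derivatives of $\mathbf h$ are bounded, and the entries of $W(t)$ and of its derivatives are quadratic variables. Their suprema over the disc have bounded moments, by the Sobolev inequality
$$
\sup_{|t|\le t_0}|F(t)|^r\le C_r\int_{|t|\le t_0}(|F|^r+|\nabla F|^r)\,dt,\qquad r>2. \tag{20}
$$
Since $t'\mathbf h(t)\ge c|t|^2$ on the disc, we obtain $\hat t=O_L(\varepsilon)$.

Let $W_j$ and $\mathbf h_j$ be the Taylor coefficients at zero, viewed as symmetric multilinear maps. Then
$$
J\hat t=\varepsilon\{W_0+W_1\hat t+W_2(\hat t,\hat t)\}-\mathbf h_2(\hat t,\hat t)-\mathbf h_3(\hat t,\hat t,\hat t)+O_L(\varepsilon^4).
$$
Successive substitution gives the expansion, with
$$
\begin{gathered}
T_1=J^{-1}W_0,\qquad T_2=J^{-1}\{W_1T_1-\mathbf h_2(T_1,T_1)\},\\
T_3=J^{-1}\{W_1T_2+W_2(T_1,T_1)-2\mathbf h_2(T_1,T_2)-\mathbf h_3(T_1,T_1,T_1)\}.
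\end{gathered}
$$
As $W_0=\varepsilon\Gamma\mathbf s$, we have $\varepsilon\Gamma T_1=\mathcal F^{-1}\mathbf s$.

The coefficient of $\xi_k^2-1$ is $\varepsilon J^{-1}\mathbf q_k/2$ in $T_1$, and $-\varepsilon\mathbf q_k\mathbf q_k'$ in $W_1$. Also, $\mathbf h_2(t,t)=-\varepsilon^2\sum_k\mathbf q_k(\mathbf q_k't)^2$. Replace each product $S_1S_2$ of quadratic variables by $\langle S_1,S_2\rangle$. Then $T_1T_1'$ becomes $J^{-1}$. Both $W_1T_1$ and $\mathbf h_2(T_1,T_1)$ become $-\varepsilon^2\sum_k\mathbf q_k\,\mathbf q_k'J^{-1}\mathbf q_k$, so $T_2$ becomes zero. Lemma 4 now gives (19). $\Box$

### PROOF OF THEOREM 3

Let $F(t)$ be either $e^{\delta_i}-1$ or $(e^{\delta_i}-1)(e^{\delta_j}-1)$, evaluated at $\theta+\Gamma t$. Put $\rho=\rho_i$ in the first case and $\rho=\rho_i\rho_j$ in the second. Then $F(0)=0$.

By Lemma 1(iii), the entries of the Taylor coefficients $F_1,F_2,F_3$ at zero are $\rho$ times sums of products of linear variables. Linear variables have bounded exponential moments. Hence, by (20), the suprema over $|t|\le t_0$ of the fourth derivatives of $F$ are $O_L(\rho)$. Lemma 5 gives
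$$
\begin{aligned}
F(\hat t)={}&\varepsilon F_1T_1+\varepsilon^2\{F_1T_2+F_2(T_1,T_1)\}\\
&+\varepsilon^3\{F_1T_3+2F_2(T_1,T_2)+F_3(T_1,T_1,T_1)\}+O_L(\rho\varepsilon^4).
\end{aligned}
$$
The event $\mathcal G^c$ contributes $O(\rho e^{-cD})$ to $E_*F(\hat t)$, by Lemma 3 and Cauchy–Schwarz. It contributes the same order to the means of the displayed polynomial terms, by Lemmas 2 and 4. We may therefore take their means over the whole sample space.

Every term multiplying $\varepsilon^3$ contains three quadratic variables, so its mean is $O(\rho\varepsilon)$ by Lemma 4. The terms multiplying $\varepsilon^2$ are evaluated by (19). Returning to derivatives in $\vartheta$ at $\theta$, we find
$$
E_*F(\hat t)=E_*\{(\nabla F)'\mathcal F^{-1}\mathbf s\}+\tfrac12\operatorname{tr}(\mathcal F^{-1}E_*\nabla^2F)+O(\rho\varepsilon^4). \tag{21}
$$
Both explicit terms are $O(\rho\varepsilon^2)$. For the first, which equals $\varepsilon E_*(F_1T_1)$, this uses Lemma 4.

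It remains to evaluate these terms. Under $P_*$, the gradient $\nabla\delta_i=\nabla a_i+B_i'\mathbf y$ has mean $\mathbf g_i$, and its covariance with $\nabla\delta_j$ is $B_i'VB_j$. In the second case, $\nabla F=0$ and $\nabla^2F=\nabla\delta_i\nabla\delta_j'+\nabla\delta_j\nabla\delta_i'$. The explicit terms then sum to $G_{ij}$.

In the first case, $\nabla F=\nabla\delta_i$ and $\nabla^2F=\nabla\delta_i\nabla\delta_i'+\nabla^2\delta_i$. Use $PV\partial_h\mathbf b_i=\partial_h\mathbf b_i$ and the moments of normal linear and quadratic forms to get
$$
E_*\mathbf s=\bar{\mathbf s},\qquad \operatorname{cov}_*(\partial_h\delta_i,s_l)=2\eta'\Delta_l\,\partial_h\mathbf b_i.
$$
Differentiating $\partial_h\mathbf b_i$ gives $\partial_h\partial_l\mathbf b_i=-P\Delta_l\partial_h\mathbf b_i-P\Delta_h\partial_l\mathbf b_i$. Hence
$$
E_*\partial_h\partial_l\delta_i=\partial_h\partial_la_i-2\eta'\Delta_l\partial_h\mathbf b_i-2\eta'\Delta_h\partial_l\mathbf b_i.
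$$
Since $\mathcal F^{-1}$ is symmetric, the last two terms cancel the covariances in (21). What remains is $H_i$.

This proves (5) and the bounds on $G_{ij}$ and $H_i$. In particular, $E_*f_i^2$ is finite. Insert (5) in (4). By Lemma 1(i), $E_{ij}\le Ce^{\mathbf x_{ij}'\beta}$ and $|1-e^{-\kappa_{ij}}|\le C\rho_j$, and the theorem follows. $\Box$

### PROOF OF COROLLARY 2

Under (H1), the matrices $P$ and $ZZ'$ have bounded operator norms. Applying (H4) to the vector $(1,-1)'$ gives
$$
cD\le\operatorname{tr}[\{P(ZZ'-I_n)\}^2]\le C\operatorname{rank}(ZZ'-I_n)\le C\sum_{l:\,n_l\ge2}n_l\le2C(n-D).
$$
As $n=O(D)$ and $p$ is fixed, (A1) and (A5) follow. By interlacing, at least $D-p$ of the $\lambda_k$ are at least 1, which gives (A2).

Assumptions (H1) and (H3) give $\|Q\|=O(D^{-1})$. With (H2), this yields (A3) and $\kappa_{ij}=O(D^{-1})$. By Theorem 3, $H_i$ and $E_*f_i$ are $O(D^{-1})$. So $M_{3,ij}$ and the crossed products in Theorem 2 are $O(D^{-2})$. $\Box$

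### PROOF OF THEOREM 4

Take $p=1$ and $k$ sampled units in each area. For part (i), let $k=3$ and $\Lambda=D^5$. For part (ii), let $k=D$ and $\Lambda=20D\log D$.

In every area, give the sampled units the covariate values $1+bt_l$, $l=1,\dots,k$, where $\sum t_l=0$, $\sum t_l^2=k$ and $|t_l|\le2$. Choose $b>0$ so that
$$
\lambda:=\frac{kb^2}{1+b^2}=\frac1{D\Lambda}.
$$
The unit to be predicted has $\mathbf x_i=0$.

The matrix $Z'MZ$ has the eigenvalue $k$ with multiplicity $D-1$, and the eigenvalue $\lambda$ with eigenvector $D^{-1/2}(1,\dots,1)'$. Thus (A1)–(A3) and (A5) hold with $K=2$. Since $\mathbf c=\mathbf m_d$, we have $L_i\le\Lambda+1$.

In part (i), (H1)–(H3) are clear. Also $\mathcal F_M-\mathcal F=O(1)$, because $P-V^{-1}$ has rank one and all the matrices involved have bounded norms. Hence (H4) follows from Lemma 1(iv).

Let $\zeta_\circ\sim N(0,1+\lambda)$ be the contrast belonging to $\lambda$. By (6),
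$$
\hat y_i(\varphi)=\frac{k\varphi}{1+k\varphi}U+\frac{\lambda\varphi}{1+\lambda\varphi}\sqrt\Lambda\,\zeta_\circ,\qquad R(\varphi)=R_0+\frac{R_1}{1+k\varphi}+\frac{\zeta_\circ^2}{1+\lambda\varphi}.
$$
Here $U$ is centred normal with variance at most $4/3$. The variables $R_0$ and $R_1/(1+k)$ are chi-squared with $n-D-1$ and $D-1$ degrees of freedom. The triple $(U,R_0,R_1)$ is independent of $\zeta_\circ$. Consequently, the event
$$
\mathcal E=\{|U|\le3,\ R_0\le2n,\ R_1\le4kD,\ \sqrt\Lambda\le\zeta_\circ\le\sqrt\Lambda+1\}
$$
has probability at least $c\exp\{-(\sqrt\Lambda+1)^2/2\}$.

On $\mathcal E$, we have $R(\varphi)\ge R_0+\Lambda/2$ for $\varphi\le1/\lambda$, whereas $R(4D\Lambda^2)\le R_0+2$. Both $A(\varphi)$ and $A_M(\varphi)$ lie between $0$ and $D\log(1+k\varphi)$. So either fitting criterion, at any $\varphi\le1/\lambda$, exceeds its value at $4D\Lambda^2$ by at least
$$
(n-1)\log\frac{2n+\Lambda/2}{2n+2}-D\log(1+4kD\Lambda^2).
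$$
This equals $\{12-11+o(1)\}D\log D$ in part (i) and $\{5-4+o(1)\}D\log D$ in part (ii). It is positive for large $D$.

Therefore $\hat\psi>1/\lambda$ on $\mathcal E$. Since $\alpha\ge0$, it follows that $\hat w_i^E\ge e^{\Lambda/2-3}$ on $\mathcal E$. Finally,
$$
\mathrm{MSE}(\hat w_i^E)\ge\tfrac12E(\hat w_i^E)^2-Ew_i^2\ge c\,e^{\Lambda/2-\sqrt\Lambda}-e^4\ge e^{\Lambda/3}
$$
for large $D$. This proves both parts. $\Box$

### PROOF OF THEOREM 5

We combine the Hunt–Stein reduction with the integration by parts that underlies the van Trees inequality (Gill and Levit, 1995). Constants may now depend on the radius of $\mathcal B$.

Let $\pi$ be a probability density that is the square of a smooth function supported in $\mathcal B$. Then $\int|\nabla\log\pi|^2\pi\le C$. For a predictor $g$, put
$$
\mathcal R(g,\beta)=\int e^{-2\mathbf x_i'\beta}E_{\beta,\theta}(g-w_i)^2\,\pi(\theta)\,d\theta.
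$$
Let $\Sigma$ denote the supremum in the theorem, which we may assume finite. By (4), $\mathcal R(\hat w_i^E,\beta)$ does not depend on $\beta$. Hence $\tilde w$ belongs to
$$
\mathcal C=\{g:\ \mathcal R(g,\beta)\le\mathcal R(\hat w_i^E,0)+\Sigma\ \text{ for all }\beta\}.
$$

*Reduction to equivariant predictors.* Consider the $L^2$ space of the law of $\mathbf y$ when $\beta=0$ and $\theta\sim\pi$. This law has a positive continuous density. The set $\mathcal C$ is convex and bounded in this space, and it is closed by Fatou's lemma. It is therefore weakly compact.

The maps $g\mapsto e^{-\mathbf x_i'\mathbf b}g(\cdot+X\mathbf b)$, $\mathbf b\in\mathbb R^p$, are linear, commute and preserve $\mathcal C$. They are weakly continuous on $\mathcal C$, because on a bounded set the weak topology is determined by bounded test functions with compact support.

The Markov–Kakutani theorem states that commuting continuous affine self-maps of a nonempty compact convex set in a Hausdorff locally convex space have a common fixed point. Let $g\in\mathcal C$ be such a point. By Fubini's theorem, $g=e^{\mathbf x_i'\hat\beta_0}g_0(\zeta)$ almost everywhere, for some function $g_0$.

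Take $\beta=0$ from now on. By (6), $\Phi=\log\hat w_i(\theta)-\mathbf x_i'\hat\beta_0$ is a function of $(\theta,\zeta)$, and its $\theta$-derivatives are those of $\delta_i$. We can write $g=\hat w_i(1+U)$ with $U=g_0e^{-\Phi}-1$. Since $\kappa_{ii}=0$, (8) gives
$$
E(g-w_i)^2=M_{1,ii}+E_{ii}E_*U^2.
$$
Put $\varpi=\pi E_{ii}$. Because $g\in\mathcal C$, Theorem 3 yields
$$
\Sigma\ge\int\varpi\,(E_*U^2-G_{ii})\,d\theta-C\rho_i^2\varepsilon^4. \tag{22}
$$

*Lower bound for equivariant predictors.* Let $p_\theta$ be the density of $\zeta$ under $P_*$. Where $\pi>0$, define
$$
\mathbf v=\mathcal F^{-1}\nabla\Phi,\qquad S=\frac{\operatorname{div}_\theta(\varpi p_\theta e^{-\Phi}\mathbf v)}{\varpi p_\theta e^{-\Phi}}=\operatorname{div}_\theta\mathbf v+\mathbf v'\nabla(\log\varpi+\log p_\theta-\Phi).
$$
To evaluate $S$ at a given $\theta$, pass to the coordinates $t$ centred there. The field $\mathbf v$ becomes $\varepsilon^2J(t)^{-1}\nabla_t\Phi$, where
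$$
J(t)=\frac{\varepsilon^2}2\sum_k\frac{\mathbf q_k\mathbf q_k'}{(1+\mathbf q_k't)^2}
$$
has bounded derivatives. At $t=0$,
$$
\nabla_t\log p_\theta=\frac12\sum_k\mathbf q_k\{(\xi_k-\mu_k)^2-1\}+(\sigma_u^{-2},0)'\sum_k\mu_k(\xi_k-\mu_k).
$$
This is $W_0/\varepsilon$ plus a vector of linear variables. By Lemma 1,
$$
S=\varepsilon(\nabla_t\Phi)'T_1+\varepsilon^2\rho_i(1+|\nabla\log\pi|)\,\Pi_0,
$$
where $\Pi_0$ is a sum of a bounded number of products of at most two linear variables. Square this expression. Apply (19) to the first square and Lemma 4 to the cross term to obtain
$$
E_*S^2\le G_{ii}+C\rho_i^2\varepsilon^4(1+|\nabla\log\pi|^2). \tag{23}
$$

For each $\zeta$, the divergence of a smooth compactly supported field integrates to zero over $\theta$. Apply this to the fields $g_0\varpi p_\theta e^{-\Phi}\mathbf v$ and $\varpi p_\theta\mathbf v$. We get
$$
\int\varpi E_*\{(1+U)S\}\,d\theta=0,\qquad \int\varpi E_*S\,d\theta=-\int\varpi E_*(\mathbf v'\nabla\Phi)\,d\theta=-\int\varpi G_{ii}\,d\theta.
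$$
Fubini's theorem applies because $U$ and $S$ are square integrable with weight $\varpi p_\theta$, by (22) and (23). Hence $\int\varpi E_*(US)\,d\theta=\int\varpi G_{ii}\,d\theta$. From $U^2\ge2US-S^2$ and (23), we conclude that
$$
\int\varpi E_*U^2\,d\theta\ge\int\varpi G_{ii}\,d\theta-C\rho_i^2\varepsilon^4.
$$
Substituting in (22) gives $\Sigma\ge-C\rho_i^2D^{-2}$. $\Box$
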